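\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\rE}{\mathbf{E}}
\newcommand{\rP}{\mathbf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\scrB}{\mathscr{B}}
\newcommand{\bbeta}{\bar\beta}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{The Price of Tangent Space Certificates\\ for General Convex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most explicit way to construct a dual certificate is to solve a least
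squares problem on a tangent space and check an irrepresentable condition.
This method has been tied to regularizers with a decomposable structure.
We show that it applies to every convex regularizer at every signal, and we
determine its worst-case cost. If the statistical dimension is $\delta$, then
order $\delta\ln\delta/\ln\ln\delta$ Gaussian observations suffice, whatever the
ambient dimension. The $\ell_1$ norm can require this many for every choice of
tangent space. The proof rests on a structure theorem for subdifferentials.
That theorem also gives a recovery guarantee for arbitrary convex regularizers
without restricted isometry: any matrix with mutual coherence about
$\delta^{-1/2}$, used with $O(\ln\delta)$ random sign patterns, recovers the
signal exactly.
\end{abstract}

\section{Introduction}

We consider the recovery of a signal $\bbeta\in\Real^p$ from observations
$Y=X\bbeta+\text{noise}$, where $X$ is an $n\times p$ matrix. Given a convex
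regularizer $R:\Real^p\to\Real$, the estimator is
\begin{equation}\label{eq:pen}
\hbeta=\arg\min_\beta\left[\|Y-X\beta\|_2^2+\lambda R(\beta)\right],
\end{equation}
or, in the absence of noise,
\begin{equation}\label{eq:bp}
\hbeta=\arg\min\{R(\beta):X\beta=X\bbeta\}.
\end{equation}
Both are analyzed by exhibiting a dual certificate, which is a vector
$X^\top w$ in the subdifferential $\partial R(\bbeta)$.

Zhang and Zhang \cite{ZZ} developed this analysis for an arbitrary convex subset
$G\subset\partial R(\bbeta)$. Their explicit calculations use two additional
pieces of structure. First, $G=u_0+G_1$ with $G_1=-G_1$, which is the form that
$G$ takes for their structured Lasso. Second, $G_1$ is orthogonal to a
low-dimensional tangent space $\cT$. If $u_0\in\cT$ and $X_\cT$ denotes the
restriction of $X$ to $\cT$, least squares on $\cT$ produces the
\emph{tangent space certificate}
\begin{equation}\label{eq:ls}
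v=X^\top X_\cT(X_\cT^\top X_\cT)^{-1}u_0 .
\end{equation}
The irrepresentable condition asks that $v\in G$.

For Gaussian $X$ the benchmark is the statistical dimension
\[
\delta=\delta(R,\bbeta)=\rE\inf_{\lambda\ge0}\dist^2\big(g,\lambda\partial R(\bbeta)\big),
\qquad g\sim N(0,I_p),
\]
since (\ref{eq:bp}) has its phase transition at $n\approx\delta$
\cite{CRPW,ALMT}. As an example, let $R=\|\cdot\|_1$ and let $\bbeta$ have
$s\ll p$ nonzero entries. Then $\delta\approx2s\ln(p/s)$, while (\ref{eq:ls}),
with $\cT$ the support and $u_0$ the sign vector, needs $n\approx2s\ln p$
\cite{Wainwright}. For other regularizers the obvious tangent space can be
arbitrarily bad. With $R(\beta)=|\beta_1|+\epsilon|\beta_2|$ and $\bbeta=(1,0)$,
it needs order $\epsilon^{-2}$ observations although $\delta\le2$.

However, the framework of \cite{ZZ} leaves $G$, and therefore $\cT$, to the
analyst. This suggests the following question. \emph{If $G$ is chosen as well as
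possible, how much do the two structural assumptions cost for an arbitrary
convex regularizer?} We obtain the following answers.
\begin{itemize}
\item Symmetry costs at most a factor of two (Theorem~\ref{thm:sym}).
\item A good tangent space always exists (Theorem~\ref{thm:tangent}). Over all
$p$, $R$ and $\bbeta$ with $\delta\le k$, the worst-case number of Gaussian
observations needed by the best tangent space certificate has the exact order
\[
\tau(k)=\frac{k\ln k}{\ln\ln k}
\]
(Theorem~\ref{thm:gauss}).
\end{itemize}
Once every regularizer has a tangent space, techniques designed for sparse
vectors and low rank matrices become available in general. We use this to prove
exact recovery for arbitrary $R$ under a mutual coherence condition
(Theorem~\ref{thm:coh}). Up to logarithmic factors, one obtains designs with
$\delta$ rows and only $\sqrt\delta$ nonzero entries in each column.

\section{Related Work}

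The certificate (\ref{eq:ls}) goes back to Fuchs \cite{Fuchs}, and it underlies
the irrepresentable condition of \cite{ZhaoYu}. The closest earlier result is
that of Cand\`es and Recht \cite{CandesRecht}. They computed its law under
Gaussian design, and found that it nearly matches the Gaussian width bounds for
the $\ell_1$, group $\ell_1$ and nuclear norms. The general theories in
\cite{NRWY,vdG} assume a form of decomposability. The theory in \cite{VGFP}
applies to general gauges, but takes the tangent space orthogonal to the affine
hull of $\partial R(\bbeta)$, which is the choice that fails in the example
above. We know of no earlier bound for (\ref{eq:ls}) in terms of $\delta$ alone,
and no lower bound that covers all tangent spaces.

Theorem~\ref{thm:tangent} is related to mean norm estimates in convex geometry.
For symmetric sets, Li and Linde \cite{LiLinde} connected Gaussian measure with
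finite rank approximation. For non-symmetric bodies in isotropic position,
Bizeul and Klartag \cite{BK} bounded the mean norm up to logarithms of the
dimension, and Bizeul \cite{Bizeul} obtained the sharp bound. In our problem the
set is non-symmetric and may have Gaussian measure zero. Its position is
prescribed, and the bounds must not involve $p$. Our normalization in
Proposition~\ref{prop:position} is modeled on Bobkov's maximal Gaussian measure
position \cite{Bobkov}, which Paouris and Pathak \cite{PP} recently used for
sharp mean width estimates. We replace Gaussian measure by Gaussian distance and
add a one-sided constraint, which forces the change of position to have low
rank. The passage to a diagonal in Theorem~\ref{thm:sym}, with its factor
$\sqrt2$, follows an idea of Schechtman, Schlumprecht and Zinn \cite{SSZ}.

For structured designs and general regularizers, Oymak, Recht and Soltanolkotabi
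\cite{ORS} proved a Gordon-type theorem for matrices with random column signs
and a multiresolution restricted isometry property. Verifying that property
through mutual coherence calls for coherence of order $1/\delta$, and hence for
order $\delta^2$ rows when $p$ is large. The bounds of \cite{BDN} for sparse
matrices involve a spikiness parameter in addition to the width. Guarantees
without restricted isometry are known for particular regularizers through the
golfing scheme of Gross \cite{Gross}; see also \cite{CandesPlan}.
Section~\ref{sec:coh} runs that scheme on the tangent space constructed here.

All our results concern a fixed signal. The tangent space is obtained from a
fixed point theorem and is used only in the analysis. It may be larger than the
support of $\bbeta$, so we make no claim about support recovery. We have not
determined the best numerical constants.

\section{Structured Subsets of the Subdifferential}

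Throughout, $g$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm,
and $c,C$ are positive absolute constants. We write $P_\cT$ and $P_\cT^\perp$
for the orthogonal projections onto $\cT$ and $\cT^\perp$. For a nonempty closed
convex set $K$, define
\[
\Delta(K)=\rE\dist^2(g,K).
\]
Let $\Pi$ be the metric projection onto $K$, and call $r(x)=x-\Pi(x)$ the
\emph{residual} of $K$. It is the gradient of the convex function
$\frac12\dist^2(x,K)$ and is $1$-Lipschitz. Its Jacobian $J(x)$ therefore exists
almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. Put
$\bar r=\rE r(g)$ and $\bar J=\rE J(g)$. Gaussian integration by parts and the
Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:stein}
\rE\,g\,r(g)^\top=\bar J,\qquad \Cov(r(g))\preceq\rE J(g)^2\preceq\bar J .
\end{equation}

We first fix the scale of the subdifferential. Comparisons of this kind appear
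under additional assumptions in \cite{ALMT,FM}. A crude version is enough here.

\begin{proposition}\label{prop:scale}
There exists $\lambda>0$ such that $\Delta(\lambda\partial R(\bbeta))\le2\delta+10$.
\end{proposition}
\begin{proof}
Let $\rho_t=\dist(g,t\,\partial R(\bbeta))$, and put
$A_\lambda=\inf_{0\le t\le\lambda}\rho_t$ and
$B_\lambda=\inf_{t\ge\lambda}\rho_t$. Since $\rho_t$ is convex in $t\ge0$,
\[
\rho_\lambda=\max(A_\lambda,B_\lambda)=\inf_{t\ge0}\rho_t+|A_\lambda-B_\lambda|.
\]
The function $\rE(A_\lambda-B_\lambda)$ is continuous in $\lambda$, because
$\partial R(\bbeta)$ is compact. It is nonnegative at $0$, and its upper limit
at infinity is nonpositive. Thus it lies in $[-1,1]$ for some $\lambda>0$. As
$A_\lambda-B_\lambda$ is $2$-Lipschitz in $g$, its variance is at most $4$.
Hence $\rE(A_\lambda-B_\lambda)^2\le5$, and the bound follows.
\end{proof}

The next theorem says that Gaussian distance calculations may always be
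restricted to sets of the structured Lasso form.

\begin{theorem}[Symmetric Decomposition]\label{thm:sym}
For every nonempty closed convex $K\subset\Real^p$, there exist a vector $u_0$
and a closed convex set $G_1=-G_1$ such that $u_0+G_1\subset\sqrt2K$ and
\[
\Delta(u_0+G_1)\le|u_0|^2+\Delta(G_1)\le2\Delta(K).
\]
\end{theorem}

For $K=\lambda\partial R(\bbeta)$, the dilation by $\sqrt2$ only changes
$\lambda$. We derive the theorem from two propositions. The first says that
stretching a convex set about a suitable center cannot increase $\Delta$. It
will be used again in Section~\ref{sec:construct}.

\begin{proposition}\label{prop:stretch}
For every symmetric matrix $S$ with $0\prec S\preceq I$, there exists a vector
$u$ such that
\[
\Delta\big(S^{-1}(K-u)\big)+|u|^2\le\Delta(K).
\]
\end{proposition}
\begin{proof}
Let $\Gamma=I-S^2$ and $S_t=(I-t\Gamma)^{1/2}$ for $t\in[0,1]$. Define
\[
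f(t,u)=\Delta\big(S_t^{-1}(K-u)\big)=\rE\min_{x\in K}|g-S_t^{-1}(x-u)|^2,
\]
and let $r,\bar r,\bar J$ refer to the set $S_t^{-1}(K-u)$. The minimizer is
unique and continuous in $(t,u)$, so we may differentiate with $x$ held fixed.
The derivatives are locally bounded by a multiple of $1+|g|^2$, so $f$ is
continuously differentiable. We have $\nabla_uf=2S_t^{-1}\bar r$. Using
$\frac{d}{dt}S_t^{-1}=\frac12\Gamma S_t^{-3}$ and (\ref{eq:stein}), we also have
\begin{align*}
\partial_tf&=-\rE\ip{r}{\Gamma S_t^{-2}(g-r)}
=-\tr\Big[\Gamma S_t^{-2}\big(\bar J-\Cov(r)-\bar r\bar r^\top\big)\Big]\\
&\le\bar r^\top\Gamma S_t^{-2}\bar r\le|S_t^{-1}\bar r|^2 .
\end{align*}
Let $u(t)$ solve $\dot u=-S_t^{-1}\bar r$ with $u(0)=0$. The right hand side is
continuous in $t$ and uniformly Lipschitz in $u$, so the solution exists on
$[0,1]$. Along it, $\frac{d}{dt}f(t,u(t))\le-|\dot u|^2$. Integrating and using
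$|u(1)|^2\le\int_0^1|\dot u|^2dt$ proves the claim with $u=u(1)$.
\end{proof}

\begin{proposition}\label{prop:section}
For every subspace $F$, there exists $u$ such that $(K-u)\cap F\ne\emptyset$ and
\[
\rE\dist^2\big(P_Fg,(K-u)\cap F\big)+|u|^2\le\Delta(K).
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:stretch} with $S_\epsilon=P_F+\epsilon P_F^\perp$.
The resulting centers $u_\epsilon$ are bounded, so $u_\epsilon\to u$ along some
sequence $\epsilon\to0$. For each $g$ there are $y_\epsilon\in K-u_\epsilon$ with
\[
\dist^2\big(g,S_\epsilon^{-1}(K-u_\epsilon)\big)
=|P_F(g-y_\epsilon)|^2+|P_F^\perp(g-y_\epsilon/\epsilon)|^2 .
\]
Along any subsequence on which this stays bounded, $y_\epsilon$ is bounded and
its limit points lie in $(K-u)\cap F$. The lower limit is therefore at least
$\dist^2(P_Fg,(K-u)\cap F)$, read as $+\infty$ for the empty set. Fatou's lemma
gives both assertions.
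\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Apply Proposition~\ref{prop:section} to $K\times K\subset\Real^{2p}$ and
$F=\{(x,-x)/\sqrt2:x\in\Real^p\}$. We obtain $u_1,u_2$ such that the set
\[
B=\{x:u_1+x/\sqrt2\in K,\ u_2-x/\sqrt2\in K\}
\]
satisfies $\Delta(B)+|u_1|^2+|u_2|^2\le2\Delta(K)$. Let $u_0=(u_1+u_2)/\sqrt2$,
and let $G_1$ be the closure of $(B-B)/2$. For $x,y\in B$, the point
$u_0+(x-y)/2$ is $\sqrt2$ times the midpoint of $u_1+x/\sqrt2$ and
$u_2-y/\sqrt2$. Hence $u_0+G_1\subset\sqrt2K$.

Moreover, $|u_0|^2\le|u_1|^2+|u_2|^2$ and
$\Delta(G_1)\le\frac12\Delta(B)+\frac12\Delta(-B)=\Delta(B)$, which gives the
second inequality. The residual $r$ of $G_1$ is odd, so
$\Delta(u_0+G_1)\le\rE|r(g)-u_0|^2=\Delta(G_1)+|u_0|^2$.
\end{proof}

\section{Constructing the Tangent Space}\label{sec:construct}

Theorem~\ref{thm:sym} splits $g$ into a point of $G_1$ and a short residual,
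but the splitting is nonlinear. Tangent space analysis needs a linear splitting.

\begin{definition}[Tangent Decomposition]
A tangent decomposition inside a convex set $K$ consists of a subspace $\cT$, a
vector $u_0\in\cT$, and a closed convex set $G_1=-G_1$ that spans $\cT^\perp$,
such that $u_0+G_1\subset K$. For $x\in\cT^\perp$ and $h\in\Real^p$, we write
\[
\|x\|_{G_1}=\inf\{t>0:x\in tG_1\},\qquad
\|h\|_\scrB=\sup_{y\in G_1}\ip{y}{h},\qquad
\ell=\rE\|P_\cT^\perp g\|_{G_1}.
\]
\end{definition}

Note that $\|h\|_\scrB=0$ exactly when $h\in\cT$. Thus $\cT$ is the tangent
space of $G=u_0+G_1$ in the sense of \cite[Section 4.3]{ZZ}. The usual
decomposition for the $\ell_1$ norm has $\dim\cT=|u_0|^2=s$ and
$\ell\approx\sqrt{2\ln p}$.

\begin{theorem}[Existence of Tangent Spaces]\label{thm:tangent}
Let $K\subset\Real^p$ be nonempty, closed and convex, with $\Delta(K)\le k$ and
$k\ge1$. For every $m\ge16k$, there is a tangent decomposition inside $2K$ with
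\[
\dim\cT\le m+1,\qquad|u_0|^2\le8k,\qquad\ell\le54\sqrt{\frac{\ln m}{\ln(m/k)}} .
\]
\end{theorem}

In particular, dimension $O(k)$ gives $\ell^2=O(\ln(2k))$, and dimension
$O(k^2)$ gives $\ell=O(1)$. The proof has two steps. We first stretch $2K$ in at
most $m$ directions so that $\bar J$ becomes small in operator norm. We then
show that a set with small $\bar J$ has small mean gauge.

\subsection{A Low Rank Change of Position}

\begin{proposition}\label{prop:position}
Let $K$ be closed and convex with nonempty interior, and let $\alpha>0$. There
exist a vector $u$ and a symmetric matrix $0\prec S\preceq I$ such that the
residual of $K'=S^{-1}(2K-u)$ satisfies
\[
\bar J\preceq\alpha I,\qquad
\alpha\rank(I-S)\le\tr\bar J\le\Delta(K),\qquad
|u|^2+\rE|r(g)|^2\le4\Delta(K).
\]
\end{proposition}
\begin{proof}
\emph{A fixed point.} Let $\mathcal S_\epsilon$ be the set of symmetric matrices
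$M$ with $\epsilon I\preceq M\preceq I$. For $M\in\mathcal S_\epsilon$, consider
\[
\Phi_M(u,S)=\tfrac12\rE\dist^2\big(M^{-1}(u+Sg),\,2M^{-1}K\big)
+\tfrac12|u|^2-\alpha\ln\det S
\]
over $u\in\Real^p$ and symmetric $0\prec S\preceq I$. All three terms are
nonnegative. The function is strictly convex with compact sublevel sets, so it
has a unique minimizer $(u(M),S(M))$.

Let $2K$ contain the ball of radius $\rho>0$ about $x_0$, and put
$s=1/\ln(1/\epsilon)$. At $(x_0,sI)$, the first term is at most
$\epsilon^{-2}\rE(s|g|-\rho)_+^2$, which tends to zero with $\epsilon$. For
small $\epsilon$, uniformly in $M\in\mathcal S_\epsilon$, we thus have
\[
\min\Phi_M\le1+\tfrac12|x_0|^2+\alpha p\ln\ln(1/\epsilon)\le\alpha\ln(1/\epsilon).
\]
It follows that $\det S(M)\ge\epsilon$, so $S(M)\in\mathcal S_\epsilon$, and
that $u(M)$ is bounded. By compactness and uniqueness, $M\mapsto S(M)$ is
continuous. Brouwer's theorem gives $S$ with $S(S)=S$. Let $u=u(S)$.

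\emph{Optimality conditions.} At the fixed point, the residual in the first term
of $\Phi_S$ is the residual $r(g)$ of $K'$. Differentiating in $u$ gives
\begin{equation}\label{eq:kkt}
S^{-1}\bar r=-u .
\end{equation}
By (\ref{eq:stein}), the derivative in the matrix variable along a symmetric
direction $H$, with $M=S$ held fixed, is $-\tr(H\Lambda)$, where
\[
\Lambda=\tfrac12(WS^{-1}+S^{-1}W),\qquad W=\alpha I-\bar J .
\]
Every negative semidefinite direction is feasible, so $\Lambda\succeq0$. The
direction $I-S$ is feasible, so $\tr[\Lambda(I-S)]\le0$. Together these imply
$\Lambda(I-S)=0$. The injective linear map
$Z\mapsto\frac12(ZS^{-1}+S^{-1}Z)$ therefore sends both $W$ and $\Lambda$ to
$\Lambda$, and so $W=\Lambda$. This shows that $\bar J\preceq\alpha I$, and that
$\bar J$ acts as $\alpha I$ on the range of $I-S$. In particular,
$\alpha\rank(I-S)\le\tr\bar J$.

\emph{The trace bound.} Proposition~\ref{prop:stretch} gives a vector $y$ such
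that the residual $e=e(g)$ of $S^{-1}(K-y)$ satisfies
$\rE|e|^2+|y|^2\le\Delta(K)$. The point
\[
x=2(g-e)+S^{-1}(2y-u)
\]
belongs to $K'$. Since $g-r$ is the projection of $g$ onto $K'$, we have
$\ip{r}{x-g+r}\le0$. Take expectations and use (\ref{eq:stein}) and
(\ref{eq:kkt}):
\[
\tr\bar J+\rE|r|^2-2\rE\ip{r}{e}+|u|^2-2\ip{u}{y}\le0 .
\]
Completing the squares,
\[
\tr\bar J+\rE|r-e|^2+|u-y|^2\le\rE|e|^2+|y|^2\le\Delta(K).
\]
This bounds $\tr\bar J$. The triangle inequality then gives
$(\rE|r|^2+|u|^2)^{1/2}\le2\Delta(K)^{1/2}$.
\end{proof}

\subsection{Mean Gauge Bound}

We use two known inequalities. The Maurey--Pisier inequality
\cite[Theorem 2.2]{Pisier} states that for a Lipschitz map $f$ between Euclidean
spaces, a convex function $\phi$, and an independent copy $g'$ of $g$,
\begin{equation}\label{eq:MP}
\rE\,\phi\big(f(g)-\rE f(g)\big)\le\rE\,\phi\big(\tfrac\pi2\nabla f(g)\,g'\big).
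\end{equation}
The second \cite[Lemma 3.4]{Tropp} states that independent bounded symmetric
random matrices $Z_i$ satisfy
\begin{equation}\label{eq:Lieb}
\rE\tr\exp\Big(\sum_iZ_i\Big)\le\tr\exp\Big(\sum_i\ln\rE e^{Z_i}\Big).
\end{equation}
We also use a consequence of Jensen's inequality: for convex $\phi$ and centered
Gaussian $z$, the quantity $\rE\phi(z)$ is nondecreasing in $\Cov(z)$.

\begin{proposition}\label{prop:gauge}
Let $K'$ be closed and convex with nonempty interior. Suppose that its residual
satisfies $\bar J\preceq\alpha I$ and $\tr\bar J\le\alpha m$, where
$0<\alpha\le1/16$ and $\alpha m\ge1$. Then $0$ is an interior point of
$K'+\bar r$, and the gauge $\phi$ of this set satisfies
\[
\rE\phi(g)\le27\sqrt L,\qquad L=\ln m/\ln(1/\alpha).
\]
\end{proposition}
\begin{proof}
We have $-\bar r=\rE\Pi(g)$. The vector $\Pi(g)$ lies in $K'$, and lies in its
interior with positive probability. Its mean is therefore an interior point.
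Thus $\phi$ is finite and sublinear.

Note that $L\ge1$, and let $N=\lceil32L\rceil\le33L$. Take independent copies
$g_1,\dots,g_N$ of $g$, and put $Z=\sum_iJ(g_i)$. We first bound the operator
norm $\|Z\|$. For $\theta>0$, we have $e^{\theta J}\preceq I+(e^\theta-1)J$, and
hence $\ln\rE e^{\theta J}\preceq(e^\theta-1)\bar J$. With $b=N(e^\theta-1)$,
inequality (\ref{eq:Lieb}) gives
\[
e^{\theta\rE\|Z\|}-1\le\rE\tr(e^{\theta Z}-I)\le\tr(e^{b\bar J}-I)
\le\frac{\tr\bar J}{\alpha}(e^{b\alpha}-1)\le me^{b\alpha}-1 .
\]
The third step uses the convexity of $t\mapsto e^{bt}-1$ on $[0,\alpha]$.
Choosing $\theta=\frac12\ln(1/\alpha)$, we get
\[
\rE\|Z\|\le2L+\frac{2\sqrt\alpha}{\ln(1/\alpha)}N
\le\frac N{16}+\frac N{2\ln16}\le\frac N4 .
\]

Now write $g_i=(\Pi(g_i)+\bar r)+(r(g_i)-\bar r)$. The first summand has gauge
at most one. Summing over $i$ and applying (\ref{eq:MP}) to $\sum_ir(g_i)$,
\[
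\sqrt N\,\rE\phi(g)=\rE\phi\Big(\sum_ig_i\Big)
\le N+\frac\pi2\rE\phi\Big(\sum_iJ(g_i)g_i'\Big).
\]
Given the $g_i$, the last sum is a centered Gaussian vector with covariance
$\sum_iJ(g_i)^2\preceq\|Z\|I$. Therefore
\[
\sqrt N\,\rE\phi(g)\le N+\frac\pi2\,\rE\|Z\|^{1/2}\,\rE\phi(g)
\le N+\frac\pi4\sqrt N\,\rE\phi(g).
\]
Rearranging gives $\rE\phi(g)\le\sqrt{33L}/(1-\pi/4)\le27\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Write the affine hull of $K$ as $a+V$, where $V$ is a subspace and $a\perp V$.
Put $k'=\rE\dist^2(P_Vg,K-a)$, so that
\begin{equation}\label{eq:hull}
\dim V^\perp+|a|^2+k'=\Delta(K)\le k .
\end{equation}
If $V=\{0\}$, take $\cT=\Real^p$, $u_0=2a$ and $G_1=\{0\}$. Otherwise, apply
Proposition~\ref{prop:position} within $V$ to $K-a$, with $\alpha=k/m$. This
gives $u$, $S$ and $K'$, and Proposition~\ref{prop:gauge} applies to $K'$. Define
\begin{gather*}
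u_0=2a+u-S\bar r,\qquad \cT=V^\perp+\mathrm{range}(I_V-S)+\Real u_0,\\
G_1=\{x\in\cT^\perp:u_0+x\in2K,\ u_0-x\in2K\}.
\end{gather*}
By (\ref{eq:hull}), we have $\dim\cT\le\dim V^\perp+k'/\alpha+1\le m+1$ and
\[
|u_0|^2\le4|a|^2+2(|u|^2+|\bar r|^2)\le4|a|^2+8k'\le8k .
\]
Finally, $2K-u_0=S(K'+\bar r)$, and $S$ is the identity on $\cT^\perp\subset V$.
Hence $\|x\|_{G_1}=\max\{\phi(x),\phi(-x)\}<\infty$ for $x\in\cT^\perp$. This
shows that $G_1$ spans $\cT^\perp$, and that
$\ell\le2\rE\phi(P_\cT^\perp g)\le2\rE\phi(P_Vg)\le54\sqrt L$.
\end{proof}

\begin{corollary}\label{cor:main}
If $\delta(R,\bbeta)\le k$ and $k\ge16$, then there is a tangent decomposition
inside $\partial R(\bbeta)$ with
\[
\dim\cT+|u_0|^2\ell^2\le C\tau(k).
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:scale}, $\Delta(\lambda\partial R(\bbeta))\le3k$ for
some $\lambda>0$. Apply Theorem~\ref{thm:tangent} with $3k$ in place of $k$ and
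$m=48k\sqrt{\ln k}$. Then $m\le48\tau(k)$, $\ln m\le3\ln k$, and
$\ln(m/(3k))\ge\frac12\ln\ln k$. Dividing $u_0$ and $G_1$ by $2\lambda$ leaves
the product $|u_0|\ell$ unchanged.
\end{proof}

\section{Recovery Analysis}

We recall how a certificate is used. The following is a special case of the
results in \cite{ZZ}; see also \cite[Lemma 2.3]{CandesRecht}.

\begin{proposition}\label{prop:recover}
Consider a tangent decomposition inside $\partial R(\bbeta)$. Suppose that
\begin{equation}\label{eq:cert}
X\text{ is injective on }\cT,\qquad X^\top w\in u_0+\tfrac12G_1\ \text{ for some }w .
\end{equation}
Then $\bbeta$ is the unique solution of (\ref{eq:bp}). Moreover, if
$Y=X\beta_*+z$ for arbitrary $\beta_*$ and $z$, then every solution of
(\ref{eq:pen}) satisfies
\[
|X(\hbeta-\beta_*)|^2+\tfrac\lambda2\|\hbeta-\bbeta\|_\scrB
\le|X(\bbeta-\beta_*)|^2+|z-\tfrac\lambda2w|^2 .
\]
\end{proposition}
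\begin{proof}
For every $h$,
\[
R(\bbeta+h)-R(\bbeta)\ge\ip{u_0}{h}+\|h\|_\scrB\ge\ip{w}{Xh}+\tfrac12\|h\|_\scrB .
\]
If $Xh=0$ and $h\ne0$, then $h\notin\cT$ and the right hand side is positive.
This proves uniqueness. For $h=\hbeta-\bbeta$, optimality in (\ref{eq:pen})
gives $2\ip{X\hbeta-Y}{Xh}+\lambda[R(\hbeta)-R(\bbeta)]\le0$. Combining the two
inequalities,
\[
|X(\hbeta-\beta_*)|^2-|X(\bbeta-\beta_*)|^2+\tfrac\lambda2\|h\|_\scrB
\le2\ip{z-\tfrac\lambda2w}{Xh}-|Xh|^2\le|z-\tfrac\lambda2w|^2 .\qedhere
\]
\end{proof}

\subsection{Gaussian Random Design}

In this subsection, $X$ has independent $N(0,1)$ entries.

\begin{definition}[Tangent Sample Size]
Let $n_{\rm tan}(R,\bbeta)$ be the least $n\ge1$ with the following property.
For some subspace $\cT$ of dimension at most $n$ and some $u_0\in\cT$, both
fixed before $X$ is drawn, the vector (\ref{eq:ls}) belongs to
$\partial R(\bbeta)$ with probability at least $3/4$.
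\end{definition}

\begin{theorem}[Price of Tangent Space Certificates]\label{thm:gauss}
For all $k\ge16$,
\[
c\,\frac{k\ln k}{\ln\ln k}\le
\sup\big\{n_{\rm tan}(R,\bbeta):\delta(R,\bbeta)\le k\big\}
\le C\,\frac{k\ln k}{\ln\ln k},
\]
where the supremum is over all $p$, all convex $R$ and all $\bbeta$. In the
upper bound, the certificate (\ref{eq:ls}) can be required to satisfy
(\ref{eq:cert}).
\end{theorem}
\begin{proof}
Let $d=\dim\cT\le n$ and $w=X_\cT(X_\cT^\top X_\cT)^{-1}u_0$. Then
$P_\cT v=u_0$, and $w$ is independent of the restriction of $X$ to $\cT^\perp$.
The inverse Wishart law of $(X_\cT^\top X_\cT)^{-1}$ gives, as in
\cite[Section 2.2]{CandesRecht},
\begin{equation}\label{eq:law}
v\overset{d}{=}u_0+\frac{|u_0|}{\chi}P_\cT^\perp g .
\end{equation}
Here $\chi^2$ is independent of $g$ and is chi-squared with $n-d+1$ degrees of
freedom.

Take the decomposition of Corollary~\ref{cor:main}, and let
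$n\ge d+2+64|u_0|^2\ell^2$. Then
\[
\rE\|v-u_0\|_{G_1}\le\frac{|u_0|\ell}{\sqrt{n-d-1}}\le\frac18 .
\]
By Markov's inequality, $v\in u_0+\frac12G_1$ with probability at least $3/4$.
Also, $X$ is almost surely injective on $\cT$. This proves the upper bound. The
lower bound is proved in Section~\ref{sec:l1}.
\end{proof}

\subsection{Incoherent Design with Random Signs}\label{sec:coh}

Let $A$ be a fixed matrix with $p$ columns of unit norm. Suppose that the inner
products of distinct columns are at most $\mu>0$ in absolute value. Let
$D_1,D_2,\ldots$ be independent diagonal matrices with independent uniform signs
on the diagonal. The design $X$ is obtained by stacking $AD_1,\dots,AD_N$.

\begin{theorem}[Recovery under Mutual Coherence]\label{thm:coh}
Let $R$ be convex, $\delta(R,\bbeta)\le k$ and $k\ge16$. Let $t$ be a positive
integer, and suppose that
\[
\mu^2\le\frac{c}{\tau(k)\ln(2p)},\qquad N\ge Ct\ln k .
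\]
Then, with probability at least $1-2^{-t}$, condition (\ref{eq:cert}) holds for
the decomposition of Corollary~\ref{cor:main}, with $|w|\le48|u_0|$. In
particular, (\ref{eq:bp}) recovers $\bbeta$ exactly.
\end{theorem}

The tangent decomposition reduces the proof to an estimate for one fixed vector.
Put $H_j=D_jA^\top AD_j$ and $\nu=4\mu\sqrt{\pi\ln(2p)}$.

\begin{proposition}\label{prop:onevec}
For every seminorm $\psi$ and every fixed $q\in\Real^p$,
\[
\rE\psi\big((H_j-I)q\big)\le\nu|q|\,\rE\psi(g).
\]
\end{proposition}
\begin{proof}
The matrix $M=A^\top A-I$ has zero diagonal. Let $D,D'$ be independent copies of
$D_j$. Decoupling \cite[Theorem 8.11]{FR} gives
$\rE\psi(DMDq)\le4\rE\psi(DMD'q)$. For fixed $y$, the contraction principle and
the comparison of signs with Gaussians \cite[Section 4.2]{LT} give
$\rE\psi(Dy)\le\sqrt{\pi/2}\,\|y\|_\infty\rE\psi(g)$. Each coordinate of
$y=MD'q$ is a Rademacher sum with variance at most $\mu^2|q|^2$. Hence
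$\rE\|y\|_\infty\le\mu|q|\sqrt{2\ln(2p)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
Let $d=\dim\cT$. We may assume $d\ge1$, since otherwise $w=0$ works. For small
enough $c$, Corollary~\ref{cor:main} gives
\[
\nu\sqrt d\le\tfrac12,\qquad48\,\nu\ell|u_0|\le\tfrac12 .
\]
It suffices to obtain success probability $1/2$ from
$N=\lceil\log_2(12d^2)\rceil$ blocks. Indeed, we can then try $t$ disjoint
groups of blocks and extend a successful $w$ by zeros.

Define linear maps of $\cT$ by $F_0=I$ and $F_j=P_\cT(I-H_j)F_{j-1}$. For
$q\in\cT$, let $w(q)$ have blocks $AD_jF_{j-1}q$ for $j=1,\dots,N$. Then
$X^\top w(q)=\sum_jH_jF_{j-1}q$, and so
\[
P_\cT X^\top w(q)=(I-F_N)q,\qquad
P_\cT^\perp X^\top w(q)=\sum_{j=1}^NP_\cT^\perp(H_j-I)F_{j-1}q .
\]
The map $F_{j-1}$ is independent of $D_j$. Applying
Proposition~\ref{prop:onevec} conditionally with $\psi(x)=|P_\cT x|$, we get
$\rE|F_jq|\le2^{-j}|q|$. Consider the random seminorm
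\[
\Psi(q)=|w(q)|+(\nu\ell)^{-1}\|P_\cT^\perp X^\top w(q)\|_{G_1},
\]
where the second term is omitted if $\cT=\Real^p$. For the first term, use
$\rE|AD_jy|^2=|y|^2$. For the second, use Proposition~\ref{prop:onevec} with
$\psi(x)=\|P_\cT^\perp x\|_{G_1}$. For each fixed $q$, this gives
\[
\rE\Psi(q)\le2\sum_{j=1}^N\rE|F_{j-1}q|\le4|q| .
\]

Let $q_1,\dots,q_d$ be an orthonormal basis of $\cT$. By Markov's inequality,
each of the bounds
\[
\sum_i|F_Nq_i|\le\frac1{2d},\qquad\sum_i\Psi(q_i)\le24d,\qquad\Psi(u_0)\le24|u_0|
\]
fails with probability at most $1/6$. Suppose that all three hold. Then
$\|F_N\|\le1/(2d)$, so $q=(I-F_N)^{-1}u_0$ exists and $|q-u_0|\le|u_0|/d$. It
follows that
\[
\Psi(q)\le\Psi(u_0)+|q-u_0|\sum_i\Psi(q_i)\le48|u_0| .
\]
Thus $w=w(q)$ satisfies $|w|\le48|u_0|$, $P_\cT X^\top w=u_0$, and
$\|P_\cT^\perp X^\top w\|_{G_1}\le1/2$. Finally, $P_\cT X^\top$ maps onto $\cT$
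because $I-F_N$ is invertible. Hence $X$ is injective on $\cT$.
\end{proof}

\section{Examples}

\subsection{Standard $\ell_1$ Regularization}\label{sec:l1}

The Lasso attains the worst case in Theorem~\ref{thm:gauss}. To improve on the
order $s\ln p$ obtained from the support, a tangent space must contain a fixed
fraction of all $p$ dimensions.

\begin{proposition}\label{prop:l1}
Let $R=\|\cdot\|_1$, and let $\bbeta$ have exactly $s\ge1$ nonzero entries. If
$p\ge C$, then
\[
n_{\rm tan}(R,\bbeta)\ge\min\{p/8,\ cs\ln p\}.
\]
\end{proposition}
\begin{proof}
Suppose that $(\cT,u_0)$ succeeds with probability at least $3/4$ for some
$n\le p/8$. The coordinate vectors satisfy $\sum_i|P_\cT e_i|^2=\dim\cT\le p/8$.
So at least $p/2$ of them have $|P_\cT e_i|\le1/2$. For two distinct such
vectors,
\[
|P_\cT^\perp(e_i-e_j)|^2=2-|P_\cT(e_i-e_j)|^2\ge1 .
\]
Sudakov's inequality \cite[Section 3.3]{LT} states that
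$\rE\max_{i\le M}\ip{x_i}{g}\ge c\sqrt{\ln M}$ for $1$-separated points $x_i$.
Hence
\begin{equation}\label{eq:sud}
\rE\|P_\cT^\perp g\|_\infty\ge c\sqrt{\ln p}.
\end{equation}

By (\ref{eq:law}), $\zeta=v-u_0$ has a symmetric distribution. With probability
at least $1/2$, both $u_0+\zeta$ and $u_0-\zeta$ therefore lie in
$\partial R(\bbeta)\subset[-1,1]^p$. By convexity $u_0\in\partial R(\bbeta)$, so
$|u_0|^2\ge s$. On the same event, $\|\zeta\|_\infty\le1$. Since
$\rP(\chi^2>8n)\le1/8$, we conclude that
\[
\rP\Big(\|P_\cT^\perp g\|_\infty\le\sqrt{8n/s}\Big)\ge3/8 .
\]
The variable $\|P_\cT^\perp g\|_\infty$ is $1$-Lipschitz in $g$, so its variance
is at most one. Chebyshev's inequality and (\ref{eq:sud}) now give
$\sqrt{8n/s}\ge c\sqrt{\ln p}-2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
It suffices to consider large $k$. Take $s=\lfloor k/(4\ln\ln k)\rfloor$ and
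$p=\lceil s\ln s\rceil$. For $p\ge2s$, the $\ell_1$ norm satisfies
$\delta\le2s(1+\ln(p/s))$ by \cite[Proposition 6.1]{ZZ}. Hence $\delta\le k$,
while Proposition~\ref{prop:l1} gives $n_{\rm tan}\ge cs\ln s\ge c'\tau(k)$.
\end{proof}

\begin{remark}
By (\ref{eq:sud}), every tangent decomposition inside $\partial\|\bbeta\|_1$
with $\dim\cT\le p/8$ has $|u_0|^2\ell^2\ge cs\ln p$. When $p/s$ is large,
$k\asymp s\ln(p/s)$ and $m=p/16$, this is of order $k\ln m/\ln(m/k)$. Thus the
trade-off in Theorem~\ref{thm:tangent} is also sharp.
\end{remark}

\subsection{Sparse Designs}

Let $q$ be a prime and $1\le b<q$. DeVore's matrix \cite{DeVore} has $q^2$ rows
indexed by $\mathbb F_q^2$. Its $q^{b+1}$ columns are the normalized indicators
of the graphs of polynomials of degree at most $b$. Each column has $q$ nonzero
entries. Two graphs meet in at most $b$ points, so the coherence is at most
$b/q$.

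Given $16\le k\le p$, take $b=\lceil\ln p\rceil$, and let $q$ be the least prime
above $Cb\sqrt{\tau(k)\ln(2p)}$. Let $A$ consist of any $p$ columns of this
matrix. Theorem~\ref{thm:coh} then gives the following.

\begin{corollary}
For $16\le k\le p$ and every positive integer $t$, there is a random matrix $X$
with $O(t\,\tau(k)\ln k\,\ln^3p)$ rows and
$O(t\sqrt{\tau(k)}\,\ln k\,\ln^{3/2}p)$ nonzero entries per column, whose law
depends only on $(p,k,t)$, with the following property. For every convex $R$ and
every $\bbeta$ with $\delta(R,\bbeta)\le k$, the program (\ref{eq:bp}) recovers
$\bbeta$ with probability at least $1-2^{-t}$.
\end{corollary}

\begin{remark}
The coherence level $k^{-1/2}$ in Theorem~\ref{thm:coh} is optimal up to
logarithmic factors. DeVore's matrices reach coherence $\mu$ with
$O(\mu^{-2}\ln^2p)$ rows. On the other hand, $R(\beta)=\sum_{i>k}|\beta_i|$ has
$\delta=k$ at $\bbeta=0$, and recovery requires at least $k$ rows.

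A single sign pattern is not enough. Let $A=[I,U]$, where $U$ is the orthogonal
Walsh--Hadamard matrix of order $n=4^j$. Then $\mu=n^{-1/2}$, and some $2\sqrt n$
columns of $A$ are linearly dependent. They remain dependent in $AD_1$. A signal
with exactly that support is therefore never the unique $\ell_1$ minimizer,
although $\delta=O(\sqrt n\ln n)$.
\end{remark}

\end{document}
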